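# Universality and Sharp Limits below the Ridge Threshold for Barycentric Weak Inner-Product Gromov–Wasserstein

Claude

*Autonomous unpublished manuscript*

## Abstract

Barycentric weak inner-product Gromov–Wasserstein (wIGW) matches the Gram geometry of a source to that of the conditional means of a coupling. Mroueh showed that a ridge $\varepsilon\ge2\lambda_{\max}(S_\mu)$ makes this problem convex. We determine what can happen below that threshold. Take centered, finitely supported measures with source covariance $S_\mu=I$. For $\varepsilon\ge2$, the product coupling is optimal. For every fixed rational $0\le\varepsilon<2$, with the dimension allowed to grow, the set of optimal mean maps can be homeomorphic to any nonempty compact semialgebraic set. Comparing the value with a rational number is then complete for the existential theory of the reals, although the same question for ordinary IGW lies in NP.

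We also obtain two limits in dimension at most $d$. Under the Exponential Time Hypothesis, for the same ridges, additive error $\delta$ cannot be reached in time $f(d)(\text{input length}/\delta)^{o(d^2)}$. Unconditionally, around finitely supported pairs with zero discrepancy, the best Hölder exponent for optimal mean maps under perturbation of the target is $2^{-\Theta(d^2)}$. All the lower bounds follow from one construction, which realizes arbitrary linear constraints on an isometry by convex order using five extra coordinates.

## 1 Introduction

Gromov–Wasserstein (GW) problems align two distributions by matching relations between pairs of points. In the barycentric weak version introduced by Mroueh [1], a source point is matched to the mean of its conditional target law. Let $\mu\in\mathcal P_2(\mathbb R^{d_x})$ and $\nu\in\mathcal P_2(\mathbb R^{d_y})$. For a coupling $\pi(dx,dy)=\mu(dx)\pi_x(dy)$, put $m_\pi(x)=\int y\,\pi_x(dy)$. The set $\mathcal C_\nu$ of these mean maps is convex, and it consists of the maps $m$ with $m_\#\mu\preceq_{\rm cx}\nu$. Writing $\|m\|$ for the $L^2(\mu)$ norm, define

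$$
J_\varepsilon(m)=\iint\big(\langle x,x'\rangle-\langle m(x),m(x')\rangle\big)^2d\mu\,d\mu+\varepsilon\|m\|^2,
\qquad
\mathrm{wIGW}^2_\varepsilon(\mu,\nu)=\min_{m\in\mathcal C_\nu}J_\varepsilon(m).
$$

The discrepancy $\mathrm{wIGW}$ is the case $\varepsilon=0$.

**The ridge threshold.** Let $S_\mu=\int xx^\top d\mu$ and $\lambda_X=\lambda_{\max}(S_\mu)$. In [1], the ridge problem is written as a min–max problem over two matrices $A$ and $B$. It is shown to be convex–concave for $\varepsilon\ge2\lambda_X$, with a contracting iteration when the inequality is strict. The main experiments there use a much smaller ridge, so it matters whether the threshold can be lowered.

When either marginal is centered, the optimal mean map in the convex regime is constant (Proposition 2.3). Any informative solution therefore lies below the threshold. We show that no guarantee of uniqueness, tractability or dimension-free stability extends to any smaller value of $\varepsilon/\lambda_X$.

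**From IGW to wIGW.** For finite measures, ordinary inner-product GW (IGW) maximizes $\|\int xy^\top d\pi\|_F^2$ over the transport polytope [2]. By strict convexity, its optimal couplings form a disjoint union of faces. For rational data the value is rational, and an optimal vertex is an NP certificate.

The weak problem behaves differently. Its value vanishes exactly when an isometric copy of $\mu$ lies below $\nu$ in convex order. We show that convex order can impose any system of linear constraints on that isometry. The orthogonality relations then supply a matrix product, which is enough to encode polynomial equations.

**Relation to prior work.** Table 1 lists the closest results. We know of no published hardness or instability result for wIGW.

| Work | Result | Relation to this paper |
|---|---|---|
| Mroueh [1] | Convexity above the threshold; ridge bias of the value at most $\varepsilon\int\lvert y\rvert^2d\nu$ | We treat all smaller ridges, and the bias of minimizers |
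| Breitung–Gervens–Pörzgen [3], Soh [4] | NP-hardness of ordinary GW | The weak problem is $\exists\mathbb R$-complete |
| Ryner–Kronqvist–Karlsson [5], Soubrier et al. [6] | Global GW solvers in low dimension | For wIGW, an exponent of order $d^2$ is necessary under ETH |
| Mnëv [7], Dobbins–Holmsen–Miltzow [8] | Universality for point configurations and nested polytopes | The model for Theorem 4.1 |
| Delalande–Mérigot [9] | Dimension-free Hölder exponent for Brenier maps from regular sources | No dimension-free exponent exists for wIGW |

*Table 1: Closest earlier results.*

Several ingredients come from elsewhere. We use the neighborliness of the moment curve [10] and the link between convex order and zonoids [11]. Our clique encoding follows the pattern used for norm maximization by Knauer, König and Werner [12]. Repeated squaring is the standard source of bad error bounds [13]. The arrangement that fits $k^2$ squarings into a matrix product of size $2k$ is inspired by Strassen's degeneration of matrix multiplication to a diagonal tensor [14].

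**Contributions.**

- We realize any polytope of matrices as the constraint that convex order places on an isometry, with polynomial error control (Theorem 3.1).
- For $S_\mu=I$ and each fixed rational $\varepsilon\in[0,2)$, we prove universality of the optimal set and $\exists\mathbb R$-completeness in unbounded dimension (Theorem 4.1 and Corollary 4.2).
- Under ETH, we show that grid search over the outer matrix $A$ has the optimal running time exponent up to a constant factor (Theorem 5.1).
- Around finite pairs with zero discrepancy, we show that the worst Hölder exponent is $2^{-\Theta(d^2)}$, both for target perturbations and for the ridge bias of the optimal set (Theorems 6.1 and 6.2).

**Organization.** Section 2 records the moment identities and treats the strong ridge regime. Section 3 gives the construction. Sections 4–6 apply it to exact computation, approximation and stability, and Section 7 concludes. Appendices A–C contain the proofs, and Appendix D states the external theorems we use.

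## 2 Moment representation and the strong ridge regime

Set $M_m=\int x\,m(x)^\top d\mu$, $S_m=\int mm^\top d\mu$ and $M_2(\nu)=\int|y|^2d\nu$. By [1, Proposition 5.1],

$$
J_\varepsilon(m)=\|S_\mu\|_F^2+\|S_m\|_F^2-2\|M_m\|_F^2+\varepsilon\|m\|^2. \tag{1}
$$

We write $Ox$ for the linear map $x\mapsto Ox$, and call $O$ an *isometry* if $O^\top O=I$. A pair $(\mu,\nu)$ is *normalized* if both measures are centered and finitely supported, with rational atoms and weights, and $S_\mu=I$. The threshold is then $\varepsilon=2$. For $0\le\varepsilon<2$, put

$$
t=\sqrt{1-\varepsilon/2},\qquad v_\varepsilon=d_x(\varepsilon-\varepsilon^2/4).
$$

**Lemma 2.1 (Linear part).** *Write $m=Ox+r$, where $Ox$ is the orthogonal projection of $m$ onto the linear maps. Then*

$$
J_\varepsilon(m)\ge J_\varepsilon(Ox)+\|S_r\|_F^2\ge J_\varepsilon(Ox)+\|r\|^4/d_y .
$$

*If $S_\mu=I$ and $0\le\varepsilon<2$, then $J_\varepsilon(Ox)=v_\varepsilon+\|O^\top O-t^2I\|_F^2$. In that case $J_\varepsilon\ge v_\varepsilon$, with equality exactly at $t$ times an isometry.*

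**Lemma 2.2 (Admissible maps).**

1. *Every $m\in\mathcal C_\nu$ lies within $W_2(\nu,\nu')$ of $\mathcal C_{\nu'}$.*
2. *Suppose $\mu,\nu$ are finitely supported, $\nu$ is centered and $S_\nu$ is invertible. Then there is $b>0$ such that $\mathcal C_\nu$ contains every $r$ with $\int r\,d\mu=0$ and $\|r\|\le b$.*

The next statement is the benchmark for our lower bounds.

**Proposition 2.3 (Strong ridge regime).** *Let $\varepsilon\ge2\lambda_X$. If $\mu$ or $\nu$ is centered, the constant map $\int y\,d\nu$ is the unique optimal mean map, and the product coupling is optimal. For arbitrary means and $\varepsilon>2\lambda_X$, the optimal mean map is unique and locally $1/2$-Hölder in $\nu$ for $W_2$.*

*Proofs.* See Appendix A.

## 3 Realizing linear constraints by convex order

Let $p\ge1$, $l\ge2$ and $s\ge1$. Let $\mathcal K\subset\mathbb R^{l\times p}$ be defined by $s$ *slabs*

$$
|\langle G,U\rangle_F-\gamma|\le h,
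$$

each with its own $G$, $\gamma$ and $h\ge0$. Fix an integer $H\ge2$ that bounds $p,l,s$ and every $\|G\|_F$, $|\gamma|$ and $h$. The notation $a\lesssim b$ means $a\le H^cb$ for an absolute constant $c$.

We build $\mu$ on $\mathbb R^5\times\mathbb R^p$ and $\nu$ on $\mathbb R^5\times\mathbb R^l$. The first five coordinates of a point form its *tag*.

**Clusters.** For $c,g_1,\dots,g_l\in\mathbb R^l$, the cluster with center $c$ and generators $g_j$ is

$$
\rho=\frac1{2l}\sum_{j=1}^l(\delta_{c+lg_j}+\delta_{c-lg_j}).
$$

If $y=\sum_j\theta_jg_j$ with $|\theta_j|\le1$, then

$$
\rho^{\rm in}=\frac1{4l}\sum_j\big((1+\theta_j)\delta_{c+lg_j}+(1-\theta_j)\delta_{c-lg_j}\big),\qquad \rho^{\rm out}=\rho-\rho^{\rm in} \tag{2}
$$

splits $\rho$ into two halves with barycenters $c+y$ and $c-y$.

**Cycles.** Each slab gets a cycle with vertices $i\in\{0,\dots,l\}$, read modulo $l+1$. Put $w_0=0$ and $w_i=G^\top e_i$, so that $\langle G,U\rangle_F=\sum_{i=1}^l\langle e_i,Uw_i\rangle$.

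Vertex $i$ carries a cluster $\rho_i$. The centers are $c_1=\gamma e_1$, $c_2=-\gamma e_1$, and $c_i=0$ otherwise. With $L=6H$, the generators are:

- for $i\ge1$, the vectors $Le_j$ with $j\ne i$, together with $0$;
- for $i=0$, the vectors $he_1$ and $L(e_j-e_1)$ with $j\ge2$.

The edge from $i$ to $i+1$ carries the vector $x_i=(w_{i+1}-w_i)/2$. Adjacent edges will share a cluster, which passes a vector around the cycle. That vector collects one term of $\langle G,U\rangle_F$ at each vertex.

**Tags.** Number the vertices of all the cycles consecutively. Give vertex number $v$ the tag $\tau_v=(1,v,v^2,v^3,v^4)$, and give each edge the midpoint $\bar\tau$ of the tags of its endpoints. Set

$$
\mu_1=\sum_{\pm}\sum_{\text{edges}}\delta_{(\pm\bar\tau,\,x_i)},\qquad
\nu_1=\sum_\pm\sum_{\text{vertices}}\delta_{\pm\tau_v}\otimes\rho_v .
$$

These measures are centered and have equal mass. The matrix $S_{\mu_1}$ is block diagonal.

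**Normalization.** Let $\omega=1/(2\lceil\operatorname{Tr}S_{\mu_1}\rceil)$, so that $\frac12I\preceq I-\omega S_{\mu_1}\preceq I$. The $LDL^\top$ factorization writes the two diagonal blocks of $I-\omega S_{\mu_1}$ as

$$
\sum_{a=1}^5\alpha_af_af_a^\top\quad\text{and}\quad\sum_{j=1}^p\beta_jf_j'f_j'^\top .
$$

The pivots $\alpha_a,\beta_j$ lie in $[\frac12,1]$, and the vectors have norms in $[1,\sqrt2]$. Put

$$
\mu_2=\sum_{j}\frac{\beta_j}{18p^2}\big(\delta_{(0,3pf_j')}+\delta_{(0,-3pf_j')}\big).
$$

Let $\nu_2$ have the same mass as $\mu_2$, have tag $0$, and be proportional to the cluster with center $0$ and generators $9pe_1,\dots,9pe_l$.

Choose an integer $R\lesssim1$ that exceeds the norms of all atoms so far, for all values $|\gamma|\le H$. With $R_a=4^aR$, define

$$
\zeta=\sum_{a=1}^5\frac{\alpha_a}{6R_a^2}\big(2\delta_{(R_af_a,0)}+\delta_{(-2R_af_a,0)}\big),
$$

regarded as a measure on either space. Its ten atoms are the *anchors*. Their norms differ pairwise by at least $1$, and exceed the norms of all other atoms by at least $1$. Finally, let

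$$
\mu=\omega\mu_1+\mu_2+\zeta+\kappa\delta_0,\qquad \nu=\omega\nu_1+\nu_2+\zeta+\kappa\delta_0 .
$$

The first three masses are at most $1/2$, $1/9$ and $1/30$, and $\kappa>0$ brings the total to one.

**Theorem 3.1 (Realization).** *The measures $\mu,\nu$ are centered, $S_\mu=I$, $S_\nu$ is invertible, and all atoms have norm $\lesssim1$. For rational slabs the pair is normalized and computable in polynomial time. Moreover:*

1. *If $U\in\mathcal K$ and $\|U\|_{\rm op}\le2$, then $(I_5\oplus U)x\in\mathcal C_\nu$.*
2. *Let $O$ be an isometry with lower right $l\times p$ block $U$, and suppose $\|m-Ox\|\le\eta$ for some $m\in\mathcal C_\nu$. Then $\|O-I_5\oplus U\|_F\lesssim\eta$, and $U$ violates each slab by $\lesssim\eta$.*
3. *Changing the numbers $\gamma$ by at most $\delta$, within $[-H,H]$, leaves $\mu$ unchanged and moves $\nu$ by at most $\delta$ in $W_\infty$.*

*Proof.* See Appendix B.1.

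Taking $\eta=0$, the admissible isometries are exactly the matrices $I_5\oplus U$ with $U\in\mathcal K$ and $U^\top U=I$. We now use orthogonality to multiply matrices. Let $\mathcal Q$ be a polytope of triples $(X,Y,Z)$ of $n\times n$ matrices with entries in $[-1,1]$, given by rational linear constraints. Put

$$
V(\mathcal Q)=\{(X,Y,Z)\in\mathcal Q:\ Z=X^\top Y\}.
$$

**Proposition 3.2 (Matrix products).** *Fix a rational $\varepsilon\in[0,2)$. From $\mathcal Q$ one can construct, in polynomial time, a normalized pair with $d_x=2n+5$ and $d_y\le16n+20$ that has the following properties. For $\varepsilon=0$ one has $d_y=4n+5$.*

1. *$\mathrm{wIGW}^2_\varepsilon=v_\varepsilon$ if and only if $V(\mathcal Q)\ne\emptyset$. In that case, a rational linear map restricts to a homeomorphism from the optimal mean maps onto $V(\mathcal Q)$.*
2. *If $\mathrm{wIGW}^2_\varepsilon\le v_\varepsilon+\eta^4$ with $\eta\le1$, then some triple satisfies $Z=X^\top Y$ and the constraints of $\mathcal Q$ up to errors $\lesssim\eta$. Also $M_2(\nu)\lesssim1$.*

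*Here $H$ bounds $n$, the number of constraints and their coefficients, and the exponent in $\lesssim$ may depend on $\varepsilon$.*

*Proof.* See Appendix B.2.

## 4 Universality and exact computation

Diagonal matrices turn the product $X^\top Y$ into independent multiplication gates. This gives our first main result.

**Theorem 4.1 (Universality below the threshold).** *Fix a rational $\varepsilon\in[0,2)$. Let $V\subset[-1,1]^N$ be defined by finitely many polynomial equations and nonstrict inequalities with rational coefficients, with exponents written in unary. One can construct, in polynomial time, a normalized pair such that*

$$
\mathrm{wIGW}_\varepsilon^2(\mu,\nu)=v_\varepsilon\iff V\neq\emptyset .
$$

*When $V\ne\emptyset$, a rational linear map restricts to a homeomorphism from the set of optimal mean maps onto $V$.*

Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to real solvability of polynomial systems. It contains NP.

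**Corollary 4.2.** *Fix a rational $\varepsilon\in[0,2)$ and consider normalized pairs of arbitrary dimension.*

1. *Every nonempty compact semialgebraic set is homeomorphic to the set of optimal mean maps of some pair.*
2. *For every real algebraic number, there is a pair for which the entries of each optimal coupling generate a field containing that number.*
3. *Given a pair and a rational $v$, deciding whether $\mathrm{wIGW}_\varepsilon^2\le v$ is $\exists\mathbb R$-complete. For $\varepsilon=0$, so is deciding whether $\mathrm{wIGW}=0$.*

*Proofs.* See Appendix C.1.

For $\varepsilon\ge2$, every normalized pair has value $d_x$ by Proposition 2.3. The problem thus passes from trivial to $\exists\mathbb R$-complete exactly at the threshold of [1]. Unless $\mathrm{NP}=\exists\mathbb R$, it is strictly harder below the threshold than ordinary IGW.

## 5 Approximation and the outer matrix

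Exact hardness leaves room for approximation. The envelope of [1] confines the nonconvexity to a matrix $A$ with $d_xd_y$ entries, and one can search over this matrix. Under the Exponential Time Hypothesis (ETH), the resulting exponent is optimal up to a constant factor. Write $d=\max(d_x,d_y)$, and let $\ell$ be the input length.

**Theorem 5.1 (Optimal running time exponent).**

1. *For finite rational measures and rational $\varepsilon\ge0$, the value $\mathrm{wIGW}^2_\varepsilon$ can be computed within $\delta\in(0,1)$ in time*
$$
\big(C+C\,M_2(\mu)M_2(\nu)/\delta\big)^{d_xd_y/2}\operatorname{poly}(\ell,\log(1/\delta)),
$$
*where $C$ is an absolute constant.*
2. *Fix a rational $\varepsilon\in[0,2)$ and assume ETH. For no computable $f$ can the value be computed within $\delta$ in time $f(d)(\ell/\delta)^{o(d^2)}$, even for normalized pairs with $M_2(\nu)\le1/\delta$.*

*Proof.* See Appendix C.2.

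On the inputs in part 2, the bound in part 1 has the form $f(d)(\ell/\delta)^{O(d^2)}$.

## 6 Stability of optimal mean maps and ridge bias

Pairs with zero discrepancy are martingale refinements of an isometric copy of the source, which is the model that motivates wIGW. We ask how well the copy is determined by the target. Let $\mathcal O(\mu,\nu)$ be the set of optimal mean maps at $\varepsilon=0$.

**Theorem 6.1 (Hölder stability).** *Let $\mu,\nu$ be finitely supported with $\mathrm{wIGW}(\mu,\nu)=0$, and put $q=32\cdot21^{d_xd_y}$. There is $C=C(\mu,\nu)$ with the following property. If $W_2(\nu,\nu')\le1$, $0\le\varepsilon\le1$, and $m'$ minimizes $J_\varepsilon$ on $\mathcal C_{\nu'}$, then*

$$
\operatorname{dist}\big(m',\mathcal O(\mu,\nu)\big)\le C\big(W_2(\nu,\nu')+\varepsilon\big)^{1/q}.
$$

The exponent does not depend on the number of atoms. Its dependence on the dimension is unavoidable, even when the minimizers are unique.

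**Theorem 6.2 (Matching instability).** *Let $k\ge2$ and $\bar\delta=(16k)^{-2^{k^2}}$. There are centered, finitely supported measures $\mu$ on $\mathbb R^{4k+5}$ and $\nu_\delta$ on $\mathbb R^{8k+5}$, for $0\le\delta\le\bar\delta$, with $S_\mu=I$ and the following properties.*

1. *Each pair $(\mu,\nu_\delta)$ has zero discrepancy and a unique optimal mean map $m_\delta$, and*
$$
W_\infty(\nu_\delta,\nu_0)\le\delta,\qquad \|m_\delta-m_0\|\ge\frac1{32k^2}\,\delta^{\,2^{-k^2}} .
$$
*For any $\varepsilon\in[0,2)$, after the targets are dilated by $t$, the unique ridge minimizers are $tm_\delta$.*
2. *There is $c_k>0$ such that, for all small $\varepsilon>0$, some minimizer of $J_\varepsilon$ on $\mathcal C_{\nu_0}$ lies at distance at least $c_k\,\varepsilon^{2^{-k^2}}$ from $m_0$.*

*In the same dimensions there is also a normalized pair, of bit length polynomial in $k$, with $0<\mathrm{wIGW}\le2^{-2^{k^2}}$.*

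*Proofs.* See Appendices C.3 and C.4.

For $d\ge21$, let $\alpha(d)$ be the supremum of the exponents that can replace $1/q$ in Theorem 6.1 for all such pairs in dimensions at most $d$. The two theorems give

$$
\tfrac1{32}\,21^{-d^2}\le\alpha(d)\le2^{-\lfloor(d-5)/8\rfloor^2}.
$$

The upper bound holds separately for target perturbations and for ridge bias. Thus the $O(\varepsilon)$ bias of the value proved in [1] has no dimension-free Hölder counterpart for the set of minimizers.

## 7 Conclusion

For centered finite data with $S_\mu=I$, the ridge $\varepsilon=2$ separates a trivial problem from a universal one. Below it, the optimal set can have any compact semialgebraic topology. The running time exponent under ETH is of order $d^2$. So is the logarithm of the inverse Hölder exponent around finite pairs with zero discrepancy.

These are worst-case results. The examples use growing dimension and nonuniform weights, and they say nothing against good performance on typical data. We have not matched the constants in front of $d^2$. Theorem 6.1 also leaves open the stability of pairs with positive discrepancy.

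## Appendix A. Moments and admissible maps

**Proof of Lemma 2.1.** Orthogonality gives $M_r=0$. Hence $M_m=M_{Ox}$ and $S_m=S_{Ox}+S_r$. By (1),

$$
J_\varepsilon(m)=J_\varepsilon(Ox)+2\langle S_{Ox},S_r\rangle_F+\|S_r\|_F^2+\varepsilon\|r\|^2 .
$$

The added terms are nonnegative, and $\|r\|^4=(\operatorname{Tr}S_r)^2\le d_y\|S_r\|_F^2$. If $S_\mu=I$, then $J_\varepsilon(Ox)=\|O^\top O-I\|_F^2+\varepsilon\operatorname{Tr}(O^\top O)$. Completing the square gives the formula. ∎

**Proof of Lemma 2.2.** For part 1, glue a coupling with mean map $m$ to an optimal coupling of $\nu$ and $\nu'$, and apply conditional Jensen.

For part 2, if $r$ is centered and small, then $(1+r(x)^\top S_\nu^{-1}y)\,\mu(dx)\nu(dy)$ is nonnegative. It has marginals $\mu,\nu$ and mean map $r$. ∎

**Proof of Proposition 2.3.** Cauchy–Schwarz gives $\|M_r\|_F^2\le\lambda_X\|r\|^2$ for every $r$. Write $m\in\mathcal C_\nu$ as $\bar y+r$, where $\bar y=\int y\,d\nu$ and $r$ is centered. If either marginal is centered, then $M_{\bar y}=0$ and $M_m=M_r$. Therefore

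$$
J_\varepsilon(m)-J_\varepsilon(\bar y)=2\bar y^\top S_r\bar y+\|S_r\|_F^2+\varepsilon\|r\|^2-2\|M_r\|_F^2\ge\|S_r\|_F^2,
$$

which proves the first claim.

The function $\|S_m\|_F^2=\sup_{B\succeq0}\{2\langle B,S_m\rangle_F-\|B\|_F^2\}$ is convex in $m$. So $J_\varepsilon-(\varepsilon-2\lambda_X)\|\cdot\|^2$ is convex, which gives uniqueness when $\varepsilon>2\lambda_X$.

Let $m,m'$ be optimal for $\nu,\nu'$, and put $\delta=W_2(\nu,\nu')$. Let $\Lambda$ be a Lipschitz constant of $J_\varepsilon$ on a ball containing both admissible sets. Applying Lemma 2.2 in both directions gives $\tilde m\in\mathcal C_\nu$ with

$$
\|\tilde m-m'\|\le\delta,\qquad J_\varepsilon(\tilde m)\le J_\varepsilon(m)+2\Lambda\delta .
$$

Strong convexity now yields $\|m-m'\|\le\delta+(2\Lambda\delta/(\varepsilon-2\lambda_X))^{1/2}$. ∎

## Appendix B. Realization

### B.1 Proof of Theorem 3.1

The measures $\mu_2$ and $\zeta$ are centered, and their second moments add up to $I-\omega S_{\mu_1}$. Hence $S_\mu=I$. The atoms of $\zeta$ and $\nu_2$ span the target space. The size and rationality claims follow from the formulas. Part 3 holds because $\gamma$ enters only through $c_1$ and $c_2$.

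**Part 1.** Fix a cycle. Define $y_0,\dots,y_l\in\mathbb R^l$ by

$$
\langle e_i,y_0\rangle=\gamma\mathbf 1_{i=1}-\langle e_i,Uw_i\rangle\qquad(1\le i\le l), \tag{3}
$$

$$
y_i=y_0+Uw_i-\gamma e_1\mathbf 1_{i\in\{1,2\}} . \tag{4}
$$

Then $\langle e_i,y_i\rangle=0$ for $i\ge1$. The coordinates of $y_0$ sum to $\gamma-\langle G,U\rangle_F$, which lies in $[-h,h]$. All coordinates of all the $y_i$ are at most $4\|G\|_F+2|\gamma|\le L$ in absolute value.

It follows that each $y_i$ is a combination of the generators of $\rho_i$ with coefficients in $[-1,1]$. Split $\rho_i$ by (2). Give $\rho_i^{\rm in}$ to the incoming edge and $\rho_i^{\rm out}$ to the outgoing edge. Equation (4) implies

$$
Ux_i=\tfrac12(c_i-y_i)+\tfrac12(c_{i+1}+y_{i+1})\qquad\text{for every }i\text{ modulo }l+1. \tag{5}
$$

So each edge atom has the required conditional mean, in both signed copies.

Each pair of opposite atoms of $\mu_2$ splits a proportional share of $\nu_2$ by (2). This is possible because $|3pUf_j'|\le6\sqrt2\,p\le9p$. Finally, couple $\zeta+\kappa\delta_0$ to itself identically.

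**Part 2.** Let $\pi$ have mean map $m$. Anchors and edge atoms have inverse masses $\lesssim1$. Hence $|m(x)-Ox|\lesssim\eta$ at these atoms.

*Anchors are fixed.* List the anchors as $z_1,\dots,z_{10}$ by decreasing norm, and put $\lambda_a=1-\pi_{z_a}(\{z_a\})$. The anchor $z_a$ has the same mass in $\mu$ and $\nu$. It therefore receives total mass $\mu(\{z_a\})\lambda_a$ from the other source atoms.

Suppose $\lambda_b\lesssim\eta$ for all $b<a$. Then $\pi_{z_a}$ gives mass $\lesssim\eta$ to the larger anchors. Every remaining target atom other than $z_a$ has norm at most $|z_a|-1$. For some constant $c$, this gives

$$
|z_a|-H^c\eta\le|m(z_a)|\le\int|y|\,d\pi_{z_a}\le|z_a|-\lambda_a+H^c\eta .
$$

Thus $\lambda_a\lesssim\eta$. The induction has ten steps, so the exponent remains an absolute constant.

Consequently $|Oz_a-z_a|\lesssim\eta$ for every $a$. Since $\sum_a\alpha_af_af_a^\top\succeq\frac12I$, the blocks $O_{11}-I_5$ and $O_{21}$ have norm $\lesssim\eta$. The relation $O_{11}^\top O_{12}+O_{21}^\top U=0$ gives the same bound for $O_{12}$. This proves $\|O-I_5\oplus U\|_F\lesssim\eta$.

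*Each edge uses its endpoints.* Let $x$ be an edge atom in the positive copy, with endpoints numbered $v$ and $v'$. The law $\pi_x$ gives mass $\lesssim\eta$ to the anchors. Its mean tag is within $\lesssim\eta$ of $(\tau_v+\tau_{v'})/2$.

Away from the anchors, the first tag coordinate equals $1$ at the tags $\tau_u$ and is at most $0$ elsewhere. So all but $\lesssim\eta$ of the mass of $\pi_x$ has a tag $\tau_u$.

The polynomial $(u-v)^2(u-v')^2$ is a linear form in $\tau_u$. This form vanishes at the midpoint, and is at least $1$ at $\tau_u$ for $u\notin\{v,v'\}$. So all but $\lesssim\eta$ of the mass has tag $\tau_v$ or $\tau_{v'}$. The second tag coordinate then shows that each of these two tags receives mass $1/2$, up to an error $\lesssim\eta$.

*Each cycle enforces its slab.* Restrict the conditional laws of the two edges at vertex $i$ to the tag of that vertex. Call the resulting measures on $\mathbb R^l$ $\rho_i^{\rm in}$ and $\rho_i^{\rm out}$. Edge atoms and clusters both have mass $\omega$, so $\rho_i^{\rm in}+\rho_i^{\rm out}\le\rho_i$. The missing mass is $\lesssim\eta$. Put

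$$
y_i=2\int(y-c_i)\,d\rho_i^{\rm in}(y).
$$

Then (5) holds up to errors $\lesssim\eta$. Summing along the cycle gives (4) up to errors $\lesssim\eta$.

For $i\ge1$, the cluster $\rho_i$ lies in $c_i+e_i^\perp$, so $\langle e_i,y_i\rangle=0$. Hence (3) also holds up to errors $\lesssim\eta$.

Under $\rho_0$, the positive and negative parts of $\mathbf 1^\top y$ each have integral $h/2$. Since $\rho_0^{\rm in}\le\rho_0$, we get $|\mathbf 1^\top y_0|\le h$. Summing (3) over $i$ shows that $|\gamma-\langle G,U\rangle_F|$ exceeds $h$ by $\lesssim\eta$. ∎

### B.2 Proof of Proposition 3.2

Put $\sigma=1/(4n^2)$. Let $\mathcal K$ consist of the $4n\times2n$ matrices

$$
U=\begin{pmatrix}\sigma X&\sigma Y\\ \frac35I&-\frac53\sigma^2Z\\ T_1&0\\0&T_2\end{pmatrix} \tag{6}
$$

such that $(X,Y,Z)\in\mathcal Q$, the matrices $T_1,T_2$ are symmetric, and all entries of $T_1-\frac45I$ and $T_2-I$ are at most $1/(2n)$ in absolute value.

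Each defining equation is a slab with $h=0$ and with $\gamma$ equal to its right-hand side. Each inequality $\langle G,U\rangle_F\le\beta$ becomes a slab after adding the redundant lower bound $-2\sum_{ij}|G_{ij}|-|\beta|$.

The equation $U^\top U=I$ is equivalent to

$$
Z=X^\top Y,\qquad T_1^2=\tfrac{16}{25}I-\sigma^2X^\top X,\qquad T_2^2=I-\sigma^2Y^\top Y-\tfrac{25}9\sigma^4Z^\top Z .
$$

The entry bounds make $T_1,T_2$ positive definite, so these equations determine them.

Conversely, $X,Y,Z$ have operator norm at most $n$. The inequality $|\sqrt{c^2-u}-c|\le u/c$, valid for $0\le u\le c^2$, then shows that the positive square roots satisfy the entry bounds. The isometries in $\mathcal K$ are therefore in bijection with $V(\mathcal Q)$.

Let $(\mu,\nu)$ be the pair of Theorem 3.1. For $\varepsilon=0$, put $E=I$. Otherwise, use Lagrange's four-square theorem to write $t^2=a_1^2+\dots+a_4^2$ with rational $a_i$, and put $Ey=(a_1y,\dots,a_4y)$. In both cases $E^\top E=t^2I$ and $\mathcal C_{E_\#\nu}=E\,\mathcal C_\nu$. We output $(\mu,E_\#\nu)$.

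By Lemma 2.1 and Theorem 3.1, the admissible maps with objective $v_\varepsilon$ are exactly $E(I_5\oplus U)x$, for isometries $U\in\mathcal K$. Reading off $(X,Y,Z)$ is a rational linear operation on these maps. It is a continuous bijection from a compact set onto $V(\mathcal Q)$, which proves part 1.

For part 2, let $Em$ be optimal and decompose $m=Ox+r$. Lemma 2.1 gives $\|O^\top O-I\|_F\lesssim\eta$ and $\|r\|\lesssim\eta$. Replacing the singular values of $O$ by $1$ gives an isometry $\bar O$ with $\|m-\bar Ox\|\lesssim\eta$.

By Theorem 3.1, the lower right block $U$ of $\bar O$ satisfies the slabs and $U^\top U=I$ up to errors $\lesssim\eta$. Read $(X,Y,Z)$ from (6). The off-diagonal block of $U^\top U$ equals $\sigma^2(X^\top Y-Z)$ up to an error $\lesssim\eta$, which finishes the proof. ∎

## Appendix C. Universality, complexity and stability

### C.1 Proofs of Theorem 4.1 and Corollary 4.2

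Compute all nonconstant monomials of the system by a list of $n$ multiplication gates. For $g\le N$, gate $g$ multiplies the variable $\xi_g$ by $1$. Each later gate multiplies two earlier outputs. All values remain in $[-1,1]$.

Let $X,Y$ be diagonal, with $X_{gg},Y_{gg}$ the inputs of gate $g$ and $Z_{gg}$ its output. The wiring conditions are linear, and so is the given system when written in the $Z_{gg}$. These constraints define $\mathcal Q$. Projection to $(X_{11},\dots,X_{NN})$ is a homeomorphism from $V(\mathcal Q)$ onto $V$. Proposition 3.2 now proves the theorem.

For part 1 of the corollary, triangulate the set (Appendix D). A simplicial complex on $N$ vertices is defined by $\xi\ge0$, $\sum_i\xi_i=1$, and $\prod_{i\in F}\xi_i=0$ for its nonfaces $F$.

For part 2, scale the number rationally into $[-1,1]$. Isolate it by its minimal polynomial and a rational interval. It is then a rational linear function of each optimal mean map, and hence of each optimal coupling.

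For part 3, membership holds because $J_\varepsilon(m_\pi)$ is a quartic polynomial in the coupling matrix. Hardness follows by applying Theorem 4.1 to ETR-INV (Appendix D), with its variables halved. ∎

### C.2 Proof of Theorem 5.1

**Part 1.** Put

$$
g(A)=\min_{\pi}\big\{J_\varepsilon(m_\pi)+2\|A-M_{m_\pi}\|_F^2\big\}.
$$

By (1), the concave term cancels. This is therefore a convex polynomial program over the transport polytope. The ellipsoid method solves it within $\delta/2$ in polynomial time [20].

If $m^\star$ is optimal, then

$$
0\le g(A)-\mathrm{wIGW}^2_\varepsilon\le2\|A-M_{m^\star}\|_F^2,\qquad \|M_{m^\star}\|_F^2\le M_2(\mu)M_2(\nu).
$$

Search a cubic grid with rational spacing between $\frac12\sqrt{\delta/(d_xd_y)}$ and $\sqrt{\delta/(d_xd_y)}$, restricted to points within $\sqrt\delta/2$ of this ball. Some grid point has error at most $\delta/2$. Comparing volumes bounds the number of grid points as claimed.

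**Part 2.** We reduce from finding a clique of size $K$ in a graph on $\{1,\dots,N\}$, where $N\ge2$. After adding universal vertices, we may assume $K=k^2$.

Let $n=2k$ and impose $Y=X$. In the first $k$ rows of $X$, store $K$ variables $u_a/(kN)$ in the first $k$ columns. Store $K$ variables $w_a/(kN^2)$ in the last $k$ columns. Set the other rows to zero. Impose

$$
1\le u_a\le N,\qquad w_a\ge(2i+1)u_a-i(i+1)\quad(1\le i<N),\qquad \sum_aw_a=k^2N^2\sum_{i\le k}Z_{ii}.
$$

For $a\ne b$, and all equal or nonadjacent vertices $i,j$, impose also

$$
(w_a-2iu_a+i^2)+(w_b-2ju_b+j^2)\ge1. \tag{7}
$$

When $Z=X^\top Y$, the equation above reads $\sum_aw_a=\sum_au_a^2$. A clique gives a point of $V(\mathcal Q)$: let the $u_a$ be its vertices, and put $w_a=u_a^2$. The value is then $v_\varepsilon$.

Conversely, suppose the value is at most $v_\varepsilon+\eta^4$. Apply Proposition 3.2 and clip the $u_a$ to $[1,N]$. All the displayed conditions, including $\sum_aw_a=\sum_au_a^2$, then hold up to an error $\xi\le\operatorname{poly}(N,K)\,\eta$.

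Choose $i<N$ with $i\le u_a\le i+1$. Then

$$
w_a-u_a^2\ge(u_a-i)(i+1-u_a)-\xi\ge\tfrac12\operatorname{dist}(u_a,\mathbb Z)-\xi .
$$

Summing over $a$ shows that each $\operatorname{dist}(u_a,\mathbb Z)$ and each $|w_a-u_a^2|$ is at most $2(K+1)\xi$.

Take $\eta$ to be a sufficiently small inverse polynomial in $N$ and $K$. Then the left side of (7) is less than $1/2$ when $i,j$ are the integers nearest to $u_a,u_b$. These integers must therefore be distinct and adjacent, so the rounded $u_a$ form a clique.

Accuracy $\delta=\eta^4/3$ thus decides the clique problem. Decreasing $\eta$ polynomially ensures $M_2(\nu)\le1/\delta$. Both $\ell$ and $1/\delta$ are polynomial in $N$ and $K$, while $d\le32k+20$. The supposed algorithm would run in time $f'(K)N^{o(K)}$, which contradicts ETH (Appendix D). ∎

### C.3 Proof of Theorem 6.1

Constants may depend on $\mu$ and $\nu$. We first prove the error bound

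$$
\operatorname{dist}(m,\mathcal O(\mu,\nu))\le C\,J_0(m)^{1/q}\qquad(m\in\mathcal C_\nu). \tag{8}
$$

The set $\mathcal C_\nu$ is a polytope. Let $\mathcal L$ be its intersection with the space of linear maps. By Lemma 2.1, $\mathcal L$ contains $\mathcal O(\mu,\nu)$, so it is a nonempty polytope of dimension at most $D=d_xd_y$.

Lemma 2.1 and Hoffman's bound give $\tilde m\in\mathcal L$ with $\|m-\tilde m\|\le CJ_0(m)^{1/4}$. Since $J_0$ is Lipschitz and bounded on $\mathcal C_\nu$, we also have $J_0(\tilde m)\le CJ_0(m)^{1/4}$.

Triangulate $\mathcal L$. For a simplex with vertices $V_0,\dots,V_j$, where $j\le D$, consider

$$
P(\xi)=J_0\Big(\sum_i\xi_i^2V_i\Big)+(|\xi|^2-1)^2 .
$$

This is a nonnegative polynomial of degree at most $8$ in at most $D+1$ variables. The map $\xi\mapsto\sum_i\xi_i^2V_i$ sends the unit sphere onto the simplex and is Lipschitz there. It sends zeros of $P$ into $\mathcal O(\mu,\nu)$.

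If $P$ has a zero, the effective Łojasiewicz inequality (Appendix D) gives

$$
\operatorname{dist}(\tilde m,\mathcal O(\mu,\nu))\le CJ_0(\tilde m)^{1/(8\cdot21^D)}
$$

on this simplex. If $P$ has no zero, the same bound holds by compactness. Combining the estimates proves (8).

Now put $\delta=W_2(\nu,\nu')$. By Lemma 2.2, $\mathcal C_{\nu'}$ contains a map within $\delta$ of a zero of $J_0$. Hence $J_0(m')\le J_\varepsilon(m')\le C(\delta+\varepsilon)$.

The same lemma gives $m\in\mathcal C_\nu$ within $\delta$ of $m'$. Then $J_0(m)\le C(\delta+\varepsilon)$, and (8) finishes the proof. ∎

### C.4 Proof of Theorem 6.2

**A chain of $k^2$ squarings.** Let $K=k^2$ and $n=2k$. For variables $u_{ij}$ with $1\le i,j\le k$, set

$$
X_{k+i-j,\,i}=Y_{k+i-j,\,j}=u_{ij},
$$

and set all other entries to zero. For $i,j\le k$,

$$
(X^\top Y)_{ij}=u_{ij}^2+\sum_{c\ne0}u_{i,j-c}\,u_{i+c,j}, \tag{9}
$$

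where terms with an index out of range are omitted. The sum has fewer than $k$ terms. Each term has a factor whose index sum is larger than $i+j$.

Order the pairs $(i,j)$ by increasing $i+j$, breaking ties arbitrarily, and relabel them $a=1,\dots,K$. Then (9) reads $u_a^2+b_a(u)$, where every monomial of $b_a$ contains a variable of index greater than $a$.

Define $\mathcal Q_\delta$ by the prescribed form of $X,Y$ and the constraints

$$
0\le u_a\le\frac1{16k},\qquad Z_a=u_{a+1}\quad(a<K),\qquad Z_K=\delta .
$$

With the convention $u_{K+1}=\delta$, points of $V(\mathcal Q_\delta)$ correspond to solutions, within these bounds, of

$$
u_{a+1}=u_a^2+b_a(u),\qquad a=1,\dots,K. \tag{10}
$$

Put $\delta_a=\delta^{2^{a-K-1}}$. Then $\delta_{a+1}=\delta_a^2$ and $\delta_1\le1/(16k)$. Since $b_a\ge0$, backward induction in (10) gives $u_a\le\delta_a$. In particular, $u=0$ is the only solution for $\delta=0$.

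Let $\delta>0$. Whenever $0\le u_j\le\delta_j$ for all $j$, we have $b_a(u)\le\delta_{a+1}/16$. A second backward induction therefore places every solution in the box $\prod_a[\delta_a/2,\delta_a]$.

The map $\Phi_a(u)=\sqrt{u_{a+1}-b_a(u)}$ sends this box into itself. On the box, $b_a\le u_{a+1}/8$, so

$$
\sum_j\left|\frac{\partial\log\Phi_a}{\partial\log u_j}\right|\le\frac{u_{a+1}+2b_a}{2(u_{a+1}-b_a)}\le\frac57 .
$$

Thus $\Phi$ is a contraction in logarithmic coordinates, and (10) has exactly one solution. That solution satisfies $u_1\ge\frac12\delta^{2^{-K}}$.

**Part 1.** Apply the construction of Proposition 3.2 with $\varepsilon=0$ and a common bound $H$. The parameter $\delta$ enters only as the number $\gamma$ of one slab, which may be real. By Theorem 3.1, $\mu$ does not depend on $\delta$, and $W_\infty(\nu_\delta,\nu_0)\le\delta$.

The unique optimal map is $m_\delta=(I_5\oplus U_\delta)x$, with $U_\delta$ given by (6). Since $S_\mu=I$ and $\sigma=1/(16k^2)$,

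$$
\|m_\delta-m_0\|=\|U_\delta-U_0\|_F\ge\sigma u_1\ge\frac1{32k^2}\delta^{2^{-K}} .
$$

The statement for dilated targets follows from Lemma 2.1.

**Part 2.** Let $b$ be the constant of Lemma 2.2 for $(\mu,\nu_0)$. Take $\delta=b\varepsilon/4$, with $\varepsilon$ small enough that $\delta\le\bar\delta$. Choose $\tilde m\in\mathcal C_{\nu_0}$ within $\delta$ of $m_\delta$.

Since $1-t\ge\varepsilon/4$, the centered map $r=t(m_\delta-\tilde m)/(1-t)$ has norm at most $b$. Hence

$$
tm_\delta=t\tilde m+(1-t)r\in\mathcal C_{\nu_0}.
$$

This map is $t$ times an isometry, so it minimizes $J_\varepsilon$ by Lemma 2.1. Its distance from $m_0$ is at least $\|m_\delta-m_0\|-(1-t)\sqrt{d_x}$. As $1-t=O(\varepsilon)$, part 1 gives the claim.

**A small positive value.** Add the constraint $u_1\ge1/(32k)$ to $\mathcal Q_0$. The resulting polytope has polynomial description length and contains no solution of (10). The corresponding pair therefore has positive discrepancy.

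Let $U'$ be $U_{\bar\delta}$ with $Z_K$ replaced by $0$. It satisfies the new linear constraints, and $\|U'-U_{\bar\delta}\|_F\le\bar\delta$. By Theorem 3.1 and Lemma 2.1,

$$
\mathrm{wIGW}\le\|U'^\top U'-I\|_F\le3\bar\delta\le2^{-2^{k^2}} .\qquad∎
$$

## Appendix D. Reference theorems used

**Hoffman's bound [15].** For a feasible finite system of linear equations and inequalities, the distance to the solution set is at most a constant times the largest violation.

**Effective Łojasiewicz inequality [16].** Let $P$ be a polynomial of degree $e\ge2$ on $\mathbb R^N$, with $P(\xi_0)=0$ and $\nabla P(\xi_0)=0$. Put $Q=e(3e-3)^{N-1}$. Then $|\nabla P|\ge c|P|^{1-1/Q}$ near $\xi_0$, for some $c>0$.

We use the following standard consequence for $P\ge0$. Near a zero, $P^{1/Q}$ decreases along gradient descent at rate at least $c/Q$ per unit length. So if $P$ has a zero, then $\operatorname{dist}(\xi,P^{-1}(0))\le CP(\xi)^{1/Q}$ on each compact set.

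**ETR-INV [17].** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution in $[\frac12,2]^N$.

**Clique lower bound [18].** ETH asserts that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$. Under ETH, no algorithm decides whether an $N$-vertex graph has a $K$-clique in time $f(K)N^{o(K)}$, for any computable $f$.

**Triangulation [19, Theorem 9.2.1].** Every compact semialgebraic set is homeomorphic to a finite simplicial complex.
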